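# Standard bi-quadratic optimization problems and a sharp condition-number threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a positive-definite bi-quadratic form over the product of two simplices. We ask how its difficulty depends on the condition number of the form, the ratio of its extreme values on the product of two unit spheres. The problem can be nonconvex even when this ratio is one. We show that up to condition number 2, every KKT point is a global solution, and the problem can be solved to any accuracy in polynomial time. For each fixed rational $\kappa>2$, instances with condition number at most $\kappa$ can have exponentially many non-global local solutions. Unless P = NP, the best polynomial-time approximation factor for these instances is $1+\Theta((\kappa-2)^2/\kappa)$. The same holds for positive-definite multi-homogeneous forms of fixed even degrees and total degree $D\ge4$, with threshold $D/(D-2)$ in place of 2.

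**Keywords** Polynomial optimization · Standard simplex · Global optimality conditions · Hidden convexity · Hardness of approximation

## 1 Introduction

The subject of this paper is the problem

$$p^*=\min\Big\{p(x,y):=\sum_{i,k=1}^n\sum_{j,l=1}^m a_{ijkl}x_iy_jx_ky_l:\ (x,y)\in\Delta_n\times\Delta_m\Big\},\tag{1.1}$$

where $\Delta_n$ is the standard simplex in $\mathbb R^n$. Bomze, Ling, Qi and Zhang [3] introduced it as the *Standard Bi-Quadratic Optimization Problem (StBQP)*. We can write $p(x,y)=y^\top Q(x)y=x^\top R(y)x$ with symmetric matrices $Q(x)$ and $R(y)$, so freezing either vector leaves a standard quadratic problem.

The NP-hardness noted in [3] is inherited from indefinite quadratic problems. In the portfolio application of [3], however, the bi-quadratic term is a variance. Both subproblems are then convex, and any difficulty must come from the coupling of $x$ and $y$. We ask how much coupling it takes.

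Let $\underline p$ and $\overline p$ be the minimum and maximum of $p$ subject to $\|x\|=\|y\|=1$. We call $p$ *positive definite* if $\underline p>0$, and then put $\operatorname{cond}p=\overline p/\underline p$. The forms with $\operatorname{cond}p=1$ are the positive multiples of $\|x\|^2\|y\|^2$, for which (1.1) decouples. Even this form is not quasiconvex on $\Delta_n\times\Delta_n$ when $n\ge10$. It equals $1/n$ at $(e_1,e/n)$ and at $(e/n,e_1)$, but $(n+3)^2/(4n)^2>1/n$ at their midpoint.

For positive-definite $p$ we prove the following, with absolute constants $c,C>0$.

1. If $\operatorname{cond}p\le2$, then every KKT point of (1.1) is a global solution, and the function $x\mapsto\min_{y\in\Delta_m}p(x,y)$ is convex. An $\varepsilon$-optimal point can be found in time polynomial in the input size and $\log(1/\varepsilon)$.
2. Fix a rational $\kappa>2$. Instances with $\operatorname{cond}p\le\kappa$ can have exponentially many non-global local solutions. They can be approximated within the factor $1+C(\kappa-2)^2/\kappa$ in polynomial time, while the factor $1+c(\kappa-2)^2/\kappa$ is NP-hard to achieve.

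Both statements extend to any fixed number of simplices and any fixed even degrees with sum $D\ge4$. The threshold becomes $D/(D-2)$, and the constants depend on $D$. Since computing $\underline p$ is itself NP-hard [11], the algorithms treat the bound on $\operatorname{cond}p$ as a promise.

The reformulations in [3] lead to second-order KKT points and leave global optimality to a separate search. Ling, He and Qi [10] give a polynomial-time approximation scheme for (1.1). Its error is relative to the range of $p$ on the feasible set. This range can be of order $nm\,p^*$ even if $\operatorname{cond}p=1$, so their result neither implies nor contradicts ours. Lasserre [9] describes families of forms without non-global local minimizers on a single sphere.

The closest earlier result we know is due to Blekherman [2]: a form of even degree $D$ with values in $[1-\frac1{D-1},1+\frac1{D-1}]$ on the unit sphere is convex. For a single simplex, this already gives the analogue of the first statement. It does not apply to two or more blocks of variables, since the form vanishes whenever one block does. In place of the gradient inequality for convex functions, we prove that $p$ lies above a tangent *product of powers of linear forms*.

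Section 2 describes the portfolio setting and an example at which the threshold is visible. Section 3 proves the inequalities in one variable on which the positive results rest. Global optimality of KKT points follows in Sect. 4, first for multi-homogeneous forms and then, under a weaker hypothesis, for the StBQP and its bi-quartic formulation. Section 5 contains the algorithms, and Sect. 6 the matching negative results.

Throughout, $e$ is the all-ones vector, $e_j$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that depend only on the total degree $D$ and may change from line to line. In statements on running time, all coefficients are rational.

## 2 Motivation: minimum-variance portfolios

In the model of [3, Sect. 2], the vectors $x$ and $y$ describe investments in two groups of securities. The mutual influence of the groups contributes a term $x^\top\Xi y$ to the return, where $\Xi$ is a random matrix. The variance of this term is

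$$p(x,y)=(x\otimes y)^\top\Sigma\,(x\otimes y),$$

where $\Sigma$ is the covariance matrix of the entries of $\Xi$. If $\Sigma\succ0$, then $\operatorname{cond}p$ is at most the condition number of $\Sigma$. The linear and quadratic terms of the full model can be absorbed by homogenization, in which case our hypotheses refer to the homogenized form.

Suppose first that the entries of $\Xi$ are independent, as in [3]. Then $p=\sum c_{ij}x_i^2y_j^2$, and for $c_{ij}>0$ a standard contraction argument is available; compare [6]. At a KKT point, $x_i$ is proportional to $1/\sum_jc_{ij}y_j^2$, and similarly for $y_j$. Put $\kappa=\operatorname{cond}p=\max c_{ij}/\min c_{ij}$. By Birkhoff's theorem [1], the matrix $(c_{ij})$ and its transpose contract Hilbert's projective metric $d$ by the factor $\tau=(\kappa-1)/(\kappa+1)$. Two KKT points therefore satisfy

$$d(x,x')\le2\tau\,d(y,y')\le4\tau^2d(x,x'),$$

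so they coincide if $\kappa<3$.

If correlations are allowed, every sum of squares of bilinear forms occurs as a variance, and this argument no longer applies. One common risk factor already changes the picture.

*Example 1* Let $n=m=2$, $\kappa\ge1$ and

$$p(x,y)=\|x\|^2\|y\|^2+(\kappa-1)(x_1y_2+x_2y_1)^2.$$

Then $\operatorname{cond}p=\kappa$, and the barycenter is a KKT point by symmetry. At $x=y=\frac12(1+s,1-s)$ we have $4p=\kappa-2(\kappa-2)s^2+\kappa s^4$. Hence for $\kappa>2$, the value at the barycenter exceeds $p^*$ by a factor of at least

$$1+\frac{(\kappa-2)^2}{4(\kappa-1)}.$$

We shall see that no instance, in any dimension, has a non-global KKT point at a smaller condition number.

## 3 Inequalities for trigonometric sums

Let $\mathcal T$ be the class of real-valued finite sums $T(t)=\sum_\omega c_\omega e^{\mathrm i\omega t}$ with frequencies $\omega\in[-1,1]$ and $|T|\le1$ on $\mathbb R$. For $T\in\mathcal T$ put

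$$S_\mu=\mu T''+(\mu-1)T.$$

The case $\mu=0$ of the next lemma is the inequality of Duffin and Schaeffer [4], and we follow their interpolation method. We need the lemma for values $\mu>1$.

**Lemma 3.1** *If $T\in\mathcal T$ and $0\le\mu\le\frac32$, then $S_\mu^2+T'^2\le1$ on $\mathbb R$.*

*Proof* By translation, it suffices to consider $t=0$. Take $\beta\notin\pi\mathbb Z$, and put $t_j=\beta+j\pi$ and $H(t)=T(t)/\sin(t-\beta)$. The classical interpolation formula [4, Eq. (4)] states that

$$H'(t)=-\sum_{j\in\mathbb Z}\frac{(-1)^jT(t_j)}{(t-t_j)^2}.$$

This series may be differentiated termwise near $0$. Differentiating $T=H\sin(t-\beta)$ twice, we obtain

$$\begin{aligned}S_\mu(0)\cos\beta-T'(0)\sin\beta&=(2\mu\cos^2\beta+\sin^2\beta)H'(0)-\mu\sin\beta\cos\beta\,H''(0)\\&=-\sum_j w_j(-1)^jT(t_j),\end{aligned}\tag{3.2}$$

where

$$t_j^2w_j=\sin^2t_j+\mu\Big(2\cos^2t_j-\frac{\sin2t_j}{t_j}\Big).$$

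The right-hand side is affine in $\mu$ and nonnegative at $\mu=0$. At $\mu=\frac32$ it equals $2+\cos s-3(\sin s)/s$ with $s=2|t_j|$. This is nonnegative by the Cusa–Huygens inequality: the function $s-3\sin s/(2+\cos s)$ vanishes at $0$ and has derivative $(1-\cos s)^2/(2+\cos s)^2$. Hence all $w_j\ge0$.

Applying (3.2) to $\cos(t-\beta)$ gives $\sum_jw_j=1$. So the left-hand side of (3.2) has modulus at most 1, and taking the supremum over $\beta$ proves the lemma. □

In particular, $|T'|\le1$ and $|T''|\le1$. The case $\mu=1$ also gives

$$1+T''\ge\tfrac12T'^2.\tag{3.3}$$

**Lemma 3.2** *Let $D\ge4$, $\lambda_*=1/(D-1)$, $\lambda_*\le\lambda\le\frac12$ and $T\in\mathcal T$. Then $h(\theta)=(1+\lambda T(D\theta))^{1/D}$ satisfies*

$$h(0)\cos\theta+h'(0)\sin\theta\le\big(1+C(\lambda-\lambda_*)^2\big)h(\theta)\qquad\text{for }0\le\theta\le\pi.$$

*Proof* Put $P=1+\lambda T$, so that $\frac12\le P\le\frac32$. A direct computation gives $h''+h=P^{1/D-2}E_\lambda$, where

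$$E_\lambda=P\,(P+\lambda DT'')-(D-1)\lambda^2T'^2$$

and $T,T',T''$ are evaluated at $D\theta$.

We first bound $E_{\lambda_*}$. Let $\mu=D/(D-1)\in(1,\frac43]$ and $S=S_\mu$. Since $S_\mu$ is affine in $\mu$,

$$S=(1-\tfrac23\mu)S_0+\tfrac23\mu S_{3/2}=(3-2\mu)S_1+(2\mu-2)S_{3/2}.$$

Both expressions are convex combinations, and $S_{3/2}\ge-1$. Hence

$$1+S\ge\tfrac19(1-T)\qquad\text{and}\qquad1+S\ge\tfrac13(1+T'').$$

Together with $T'^2\le(1-S)(1+S)$ and $D\ge4$, this yields

$$\begin{aligned}(D-1)E_{\lambda_*}&=(D-1+T)(1+S)-T'^2\\&\ge(1+S)\big[(1+T)+(1+S)\big]\ge\tfrac29(1+S)\ge\tfrac2{27}(1+T'').\end{aligned}$$

Moreover, $E_\lambda$ is a polynomial in $\lambda$ with coefficients bounded by $C$. Consequently,

$$h''(\theta)+h(\theta)\ge c\big(1+T''(D\theta)\big)-C(\lambda-\lambda_*).\tag{3.4}$$

Next we show that for every interval $I$ of length $\rho\le D\pi$,

$$J:=\int_I(1+T'')\ge c\rho^3.\tag{3.5}$$

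This is clear if $J\ge\rho/4$. Otherwise, since $1+T''\ge0$, every $t$ in the first half of $I$ satisfies

$$T'(t)-T'(t+\rho/2)\ge\rho/2-J\ge\rho/4.$$

Thus $T'(t)^2+T'(t+\rho/2)^2\ge\rho^2/32$. Integrating and using (3.3), we get $J\ge\rho^3/128$.

Finally, $\sin(\theta-t)$ is nonnegative for $t\in[0,\theta]$ and at least $\theta/4$ for $t\in[\theta/3,2\theta/3]$. By (3.4) and (3.5),

$$\begin{aligned}h(\theta)-h(0)\cos\theta-h'(0)\sin\theta&=\int_0^\theta\sin(\theta-t)\big(h''(t)+h(t)\big)\,dt\\&\ge c\theta^4-C(\lambda-\lambda_*)\theta^2\ge-C(\lambda-\lambda_*)^2.\end{aligned}$$

Since $h\ge\frac12$, the lemma follows. □

## 4 Global optimality of KKT points

### 4.1 General multi-homogeneous optimization

Fix even integers $d_1,\dots,d_k\ge2$ with $D=\sum_id_i\ge4$, and put

$$\kappa_*=\frac D{D-2}.$$

Let $x=(x_1,\dots,x_k)$ with blocks $x_i\in\mathbb R^{n_i}$, and let $p$ be a polynomial that is homogeneous of degree $d_i$ in $x_i$. Positive definiteness and $\operatorname{cond}p$ are defined as before, using the product of the $k$ unit spheres. We consider

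$$p^*=\min\{p(x):x\in\Delta\},\qquad\Delta=\Delta_{n_1}\times\dots\times\Delta_{n_k}.\tag{4.6}$$

The StBQP is the case $k=2$, $d_1=d_2=2$, where $\kappa_*=2$.

For positive-definite $p$ and a point $x$ with nonzero blocks, define the linear forms

$$\ell_i^x(u)=\frac{\nabla_{x_i}p(x)^\top u}{d_i\,p(x)}.$$

Euler's identity gives $\ell_i^x(x_i)=1$. Therefore $x\in\Delta$ is a KKT point of (4.6) if and only if

$$\ell_i^x\ge1\ \text{ on }\Delta_{n_i}\qquad(i=1,\dots,k).\tag{4.7}$$

**Theorem 4.1** *Let $p$ be positive definite with $\operatorname{cond}p\le\kappa$, where $\kappa_*\le\kappa\le3$. Then for every $x$ with nonzero blocks and every $z$,*

$$p(x)\prod_{i=1}^k\ell_i^x(z_i)^{d_i}\le\big(1+C(\kappa-\kappa_*)^2\big)\,p(z).\tag{4.8}$$

*Proof* The left-hand side is unchanged if a block of $x$ is rescaled, and both sides have the same even degree in each block of $z$. There is nothing to prove if some $\ell_i^x(z_i)$ vanishes. So we may assume that all $x_i,z_i$ are unit vectors and that all $\ell_i^x(z_i)>0$. Then $z_i\ne-x_i$, and

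$$z_i=x_i\cos\theta_i+u_i\sin\theta_i,\qquad0\le\theta_i<\pi.$$

Here $u_i$ is a unit vector orthogonal to $x_i$, except that we put $u_i=0$ if $\theta_i=0$. Define

$$b_i=\theta_i\,\ell_i^x(u_i),\qquad\theta=\frac1D\sum_id_i\theta_i,\qquad b=\frac1D\sum_id_ib_i.$$

If $\theta=0$, then $z=x$ and (4.8) holds. So let $\theta>0$.

Put $\lambda=(\kappa-1)/(\kappa+1)$. Then $\lambda_*\le\lambda\le\frac12$ and $\lambda-\lambda_*\le\kappa-\kappa_*$. Scale $p$ so that its values on the product of spheres lie in $[1-\lambda,1+\lambda]$. Consider the curve $\xi$ with blocks

$$\xi_i(s)=x_i\cos(s\theta_i)+u_i\sin(s\theta_i),$$

which stays on the spheres for all real $s$. The function $p(\xi(s))$ is a trigonometric sum with frequencies of modulus at most $\sum_id_i\theta_i=D\theta$. Hence

$$p(\xi(s))=1+\lambda T(D\theta s)=h(\theta s)^D$$

for some $T\in\mathcal T$, with $h$ as in Lemma 3.2. In particular, $p(x)=h(0)^D$ and $p(z)=h(\theta)^D$. Differentiating at $s=0$ gives $b=\theta h'(0)/h(0)$.

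Now $\ell_i^x(z_i)=f(\theta_i,b_i)$, where

$$f(t,v)=\cos t+v\,\frac{\sin t}t=\frac{\sin t}t\,(v+t\cot t),$$

extended continuously to $t=0$. The expansions

$$\log\frac{\sin t}t=\sum_{j\ge1}\log\Big(1-\frac{t^2}{j^2\pi^2}\Big),\qquad t\cot t=1-\sum_{j\ge1}\frac{2t^2}{j^2\pi^2-t^2}$$

show that these two functions are concave on $[0,\pi)$. So the set $\{(t,v):0\le t<\pi,\ f(t,v)>0\}$ is convex, and $\log f$ is concave on it. Thus $f(\theta,b)>0$, and Jensen's inequality yields

$$p(x)\prod_if(\theta_i,b_i)^{d_i}\le h(0)^Df(\theta,b)^D=\big(h(0)\cos\theta+h'(0)\sin\theta\big)^D.$$

Lemma 3.2 now gives (4.8). □

For $x_1\in\mathbb R^{n_1}$, define the value function

$$\varphi(x_1)=\min\{p(x_1,\dots,x_k):x_i\in\Delta_{n_i}\text{ for }i\ge2\}.$$

**Corollary 4.1** *Let $p$ be positive definite with $\operatorname{cond}p\le\kappa_*$. Then every KKT point of (4.6) is a global solution, and $\varphi$ is convex on $\mathbb R^{n_1}$.*

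*Proof* The first assertion follows from (4.7) and (4.8) with $\kappa=\kappa_*$.

For the second, take $x_1\ne0$ and complete it to a point $x$ attaining $\varphi(x_1)$. Then (4.7) holds for $i\ge2$. So (4.8) gives

$$\varphi(z_1)\ge\varphi(x_1)\,\ell_1^x(z_1)^{d_1}\qquad\text{for all }z_1,$$

with equality at $z_1=x_1$ and at $z_1=0$. Hence $\varphi$ is a pointwise supremum of convex functions. □

### 4.2 The StBQP and its bi-quartic formulation

For a positive-definite bi-quadratic form, the hypothesis can be weakened to one that involves no choice of norms. Let

$$\chi(p)=\sup\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)},$$

the supremum being taken over all nonzero real vectors. Equivalently, $\chi(p)$ is the largest ratio of two eigenvalues of a matrix $Q(x')^{-1}Q(x)$. Clearly $\chi(p)\le(\operatorname{cond}p)^2$. On the other hand, $\chi(p)=1$ whenever $p$ is the product of a quadratic form in $x$ and one in $y$, however ill-conditioned the factors are.

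**Theorem 4.2** *Let $p$ be a positive-definite bi-quadratic form with $\chi(p)\le4$. Then every KKT point of (1.1) is a global solution, and $\varphi$ is convex.*

*Proof* We may assume $n,m\ge2$, since otherwise both assertions follow from the convexity of positive-definite quadratic forms. It suffices to prove (4.8) with factor 1. This inequality only involves the restriction of $p$ to a product of two planes, and it is invariant under linear changes of coordinates in each block. Restriction does not increase $\chi$, and such changes preserve it. By Theorem 4.1, it remains to find, for $n=m=2$, coordinates in which $(\operatorname{cond}p)^2\le\chi(p)$.

We use a scaling known from quantum information theory [12]. Choose matrices $A,B$ of determinant 1 that minimize $\sum_{i,j}p(Ae_i,Be_j)$. They exist because this sum is at least $\underline p\,\|A\|_F^2\|B\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Replace $p(x,y)$ by $p(Ax,By)$. By minimality, the matrix $W=R(e_1)+R(e_2)$ then satisfies

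$$\operatorname{tr}W=\min_{\det A=1}\operatorname{tr}(A^\top WA)=2\sqrt{\det W}.$$

So $W$ is a multiple of the identity, and the same holds for $Q(e_1)+Q(e_2)$.

For $x=(\cos\alpha,\sin\alpha)$ and $y=(\cos\beta,\sin\beta)$, put $a=(\cos2\alpha,\sin2\alpha)$ and $b=(\cos2\beta,\sin2\beta)$. Then

$$p=c_0+c_1^\top a+c_2^\top b+a^\top\Lambda b$$

with suitable coefficients. Since $x^\top Wx=2c_0+2c_1^\top a$ is constant, $c_1=0$. Likewise $c_2=0$. If $(a,b)$ gives the maximum $\overline p$, then so does $(-a,-b)$, while $(a,-b)$ and $(-a,b)$ give the minimum $\underline p$. Therefore $\chi(p)\ge(\operatorname{cond}p)^2$. □

The bi-quartic formulation of [3] minimizes $p(z\circ z,w\circ w)$ subject to $\|z\|=\|w\|=1$, where $\circ$ is the entrywise product.

**Corollary 4.2** *Under the assumptions of Theorem 4.2, every point satisfying the first- and second-order necessary conditions of the bi-quartic formulation is a global solution.*

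*Proof* We argue as in [3, Theorem 5.3]. Let $\ell_1,\ell_2$ be the linear forms at $(z\circ z,w\circ w)$. If $z_i\ne0$, the first-order condition gives $\ell_1(e_i)=1$. If $z_i=0$, the second-order condition in the direction $(e_i,0)$ gives $\ell_1(e_i)\ge1$. The same applies to $\ell_2$. So (4.7) holds, and Theorem 4.2 applies. □

## 5 Algorithmic aspects

In this section the degrees $d_1,\dots,d_k$ are fixed and $p$ is positive definite.

**Theorem 5.1** *Suppose that $\operatorname{cond}p\le\kappa_*$, or that $p$ is bi-quadratic with $\chi(p)\le4$. Given $\varepsilon\in(0,1)$, a point $x\in\Delta$ with $p(x)\le p^*+\varepsilon$ can be found in time polynomial in the size of $p$ and $\log(1/\varepsilon)$.*

*Proof* We use [7, Theorem 4.3.13]. It states that a convex function, given by an oracle for approximate values, can be weakly minimized in oracle-polynomial time over a convex body with a weak membership oracle and known inner and outer balls.

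Apply this to the convex function $\varphi$ on $\Delta_{n_1}$, within the affine hull of the simplex. Near the simplex, $\varphi$ has a Lipschitz constant of polynomial encoding length. So a sufficiently accurate weak solution, projected onto the simplex, has the desired accuracy.

It remains to supply the oracle, which we do by induction on $k$. For $k=1$ we have $\varphi=p$. For $k>1$ and $x_1\ne0$, the form $p(x_1,\cdot)$ has $k-1$ blocks and condition number at most $\operatorname{cond}p$. If its total degree is 2, minimizing it is a convex quadratic problem. Otherwise its threshold exceeds $\kappa_*$, and the induction hypothesis applies. The same procedure supplies the remaining blocks of $x$. The recursion has fixed depth, so the total time is polynomial. □

**Theorem 5.2** *Fix a rational $\kappa>\kappa_*$. If $\operatorname{cond}p\le\kappa$, then a point $x\in\Delta$ with*

$$p(x)\le\Big(1+C\,\frac{(\kappa-\kappa_*)^2}{\kappa}\Big)p^*$$

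*can be found in polynomial time.*

*Proof* The barycenter of $\Delta$ minimizes $\prod_i\|x_i\|^{d_i}$, so its value is at most $\kappa p^*$. For $\kappa\ge3$ this suffices, because $\kappa_*\le2$ implies $\kappa\le9(\kappa-\kappa_*)^2/\kappa$.

Let $\kappa<3$, and put $\eta=(\kappa-\kappa_*)^2/8\le\frac12$ and $n=\sum_in_i$. Starting from the barycenter, we take conditional-gradient steps with a fixed step size $s$. As long as $\ell_i^x(e_j)<1-\eta$ for some $i,j$, we replace $x_i$ by $x_i+s(e_j-x_i)$.

For the analysis, scale $p$ so that $\underline p=1$. Then $|p|\le3$ on the unit ball of $\mathbb R^n$. Each coefficient of $p$ occurs in a restriction to at most $D$ variables, so its modulus is at most $C$. Hence the second derivative of $p$ along a step is at most $Cn^D$. The first derivative at the start of the step is at most $-2\eta\,p(x)$, and $p\ge n^{-D/2}$ on $\Delta$. So a step multiplies $p$ by at most

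$$1-2\eta s+Cn^{2D}s^2.$$

With $s=1/\lceil Cn^{2D}/\eta\rceil$, this factor is at most $1-\eta s$. The procedure therefore stops within $(\log\kappa)/(\eta s)$ steps. Each step multiplies a common denominator of the coordinates by the integer $1/s$, so the encoding lengths stay polynomial.

At termination, $\ell_i^x\ge1-\eta$ on $\Delta_{n_i}$ for all $i$. Theorem 4.1 then gives

$$p(x)\le(1-\eta)^{-D}\big(1+C(\kappa-\kappa_*)^2\big)p^*,$$

which has the asserted form because $\kappa<3$. □

## 6 Sharpness of the threshold

### 6.1 A family of instances

We now build a high-dimensional version of Example 1. Its data are a number $\kappa>\kappa_*$, a subspace $L\subseteq\mathbb R^r$ and an integer $n\ge2r$. Put $w=2r/n$. All blocks have dimension $n$.

It is convenient to use the normalized inner product $\langle x,z\rangle=x^\top z/n$, its norm $|\cdot|$, and the scaled simplex

$$X=n\Delta_n=\{x\ge0:\langle e,x\rangle=1\}.$$

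These scalings affect neither condition numbers nor approximation factors.

Decompose each block orthogonally as

$$x_i=a_ie+u_i+x_i^\perp,$$

where $a_i=\langle e,x_i\rangle$ and $u_i$ is the projection of $x_i$ onto $\{(v,-v,0):v\in L\}\subseteq e^\perp$. Define a linear map $G_i$, depending linearly on $x_i$, by

$$G_iz=a_iz+\langle e,z\rangle u_i-\langle u_i,z\rangle e.$$

It is the sum of $a_iI$ and a skew-symmetric map of norm $|u_i|$. Its norm is therefore at most $\rho_i=(a_i^2+|u_i|^2)^{1/2}$. Hence the polynomials

$$N=\prod_i|x_i|^{d_i},\qquad M=\prod_i\rho_i^{d_i},\qquad q=\big\langle e,\,G_1^{d_1/2}\cdots G_k^{d_k/2}e\big\rangle$$

satisfy $q^2\le M\le N$. Our objective function is

$$p=\kappa(N-M)+M+(\kappa-1)q^2.\tag{6.9}$$

It has degree $d_i$ in $x_i$ and satisfies $N\le p\le\kappa N$, so $\operatorname{cond}p\le\kappa$. It is a sum of squares, because $|x_i|^2=\rho_i^2+|x_i^\perp|^2$.

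For $x\in X^k$ we have $a_i=1$. Put

$$\theta_i=\arctan|u_i|,\qquad\theta=\frac1D\sum_id_i\theta_i,\qquad F(t)=\frac{1+(\kappa-1)\cos^2(Dt/2)}{\cos^Dt}.$$

**Lemma 6.1** *Every $x\in X^k$ satisfies*

$$p(x)\ge F\big(\min\{\theta,\pi/D\}\big)+\kappa\max_i|x_i^\perp|^2.\tag{6.10}$$

*If $\sigma\in L\cap\{\pm1\}^r$, then the point with all blocks equal to $e+(\sigma,-\sigma,0)$ lies in $X^k$ and has value $F(\arctan\sqrt w)$.*

*Proof* Since every $\rho_i=1/\cos\theta_i$ is at least 1, we have

$$N\ge M\,|x_i|^2/\rho_i^2\ge M+|x_i^\perp|^2.$$

Convexity of $-\log\cos$ gives $M\ge\cos^{-D}\theta$. These two estimates prove (6.10) when $\theta\ge\pi/D$.

Let $\theta<\pi/D$. Suppose that $|z|\le1$ and $\langle e,z\rangle=\cos\psi$ with $\psi\in[0,\pi]$. Then $z'=G_iz/\rho_i$ satisfies $|z'|\le1$ and

$$\langle e,z'\rangle=\cos\theta_i\,\big(\cos\psi-\langle u_i,z\rangle\big)\ge\cos(\psi+\theta_i),$$

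because $\langle u_i,z\rangle\le\tan\theta_i\sin\psi$. So each factor $G_i/\rho_i$ increases $\arccos\langle e,z\rangle$ by at most $\theta_i$. Starting from $z=e$, we obtain $q\ge\sqrt M\cos(D\theta/2)\ge0$, and (6.10) follows.

At the point given by $\sigma$, all $x_i^\perp$ vanish and $|u_i|^2=w$. On the plane spanned by $e$ and $(\sigma,-\sigma,0)$, each $G_i/\rho_i$ is the same rotation by $\arctan\sqrt w$. This gives the stated value. □

To locate the minimum of $F$, we use the function

$$U(t)=\frac{\sin((D-1)t)}{\sin t}=1+2\sum_{j=1}^{D/2-1}\cos2jt.$$

**Lemma 6.2** *There is a unique $\theta^*\in(0,\pi/D)$ with $U(\theta^*)=(\kappa+1)/(\kappa-1)$, and it is the unique minimizer of $F$ on $[0,\pi/D]$. Moreover, $F(\theta^*)\le C$ and*

$$(\kappa-1)\theta^{*2}\ge c(\kappa-\kappa_*),\qquad F(t)-F(\theta^*)\ge c(\kappa-1)(\theta^{*2}-t^2)^2\quad\text{for }0\le t\le\theta^*.\tag{6.11}$$

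*Proof* On $[0,\pi/D]$, all the angles $2jt$ are at most $\pi-2\pi/D$. Hence $ct\le-U'(t)\le Ct$ there, and $U$ decreases from $D-1$ to $1$. Since $\kappa>\kappa_*$, the number $(\kappa+1)/(\kappa-1)$ lies strictly between these values. This determines $\theta^*$, and

$$C\theta^{*2}\ge U(0)-U(\theta^*)=\frac{(D-2)(\kappa-\kappa_*)}{\kappa-1}.$$

Differentiation gives

$$F'(t)=\frac{D(\kappa-1)\sin t}{2\cos^{D+1}t}\,\big(U(\theta^*)-U(t)\big).$$

So $\theta^*$ is the unique minimizer, and $F(\theta^*)\le F(\pi/D)=\cos^{-D}(\pi/D)$. For $t\le\theta^*$ we also get $-F'(t)\ge c(\kappa-1)\,t\,(\theta^{*2}-t^2)$, which integrates to the last estimate. □

### 6.2 Non-global local solutions and hardness

**Theorem 6.1** *Fix $\kappa>\kappa_*$. For every $r\ge1$ there is an instance of (4.6) with $\operatorname{cond}p\le\kappa$, blocks of dimension $O(r)$, and at least $2^r-1$ non-global local solutions.*

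*Proof* Take $L=\mathbb R^r$, and let $1/w$ be a large fixed integer. Build (6.9) with the parameter $\kappa'$ for which $\theta^*=\arctan\sqrt w$. As $w\to0$, this parameter decreases to $\kappa_*$, so we may assume $\kappa'<\kappa$.

By Lemma 6.1, the minimum of $p$ on $X^k$ is $F(\theta^*)$, and it is attained at no fewer than $2^r$ points. At any minimizer, (6.10) forces $\theta=\theta^*$ and $x_i^\perp=0$ for all $i$. Then $x_i=e+(v_i,-v_i,0)\ge0$, so $v_i\in[-1,1]^r$ and $\theta_i\le\theta^*$. Hence $\theta_i=\theta^*$ for all $i$, and every $v_i$ is a sign vector. The set of minimizers is therefore finite.

Choose one minimizer $\bar x$, and add to $p$ a small positive multiple of

$$N(x)-\prod_i\big\langle x_i,\bar x_i/|\bar x_i|\big\rangle^{d_i}.$$

This form takes values between $0$ and $N$, and on $X^k$ it vanishes only at $\bar x$. For a small enough multiple, the condition number stays below $\kappa$. Each of the other minimizers is isolated, so the perturbed problem has a local solution near it. These local solutions are distinct and have values above $p(\bar x)$. □

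For hardness we need a gap problem about sign vectors, which is a routine consequence of the PCP theorem. The use of nonnegativity constraints to keep such a gap in a problem normalized by Euclidean norms has a precedent in [8].

**Lemma 6.3** *There is an absolute constant $\delta\in(0,1)$ such that, for a subspace $L\subseteq\mathbb R^r$ given by integer equations, it is NP-hard to distinguish between the following cases:*

(a) *$L$ contains a vector in $\{\pm1\}^r$;*

(b) *$\|v-\sigma\|^2\ge\delta^2r$ for all $v\in L$ and all $\sigma\in\{\pm1\}^r$.*

*Proof* Consider 3CNF formulas with three literals per clause and five occurrences per variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses [5, Sect. 2.1].

Given such a formula with $K$ clauses, introduce one coordinate for each variable and three coordinates $\alpha_j,\beta_j,\gamma_j$ for each clause. Thus $r\le4K$. Define $L$ by requiring that all $\gamma_j$ are equal and that

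$$l_{j1}+l_{j2}+l_{j3}+\alpha_j+\beta_j=\gamma_j\qquad(j=1,\dots,K).\tag{6.12}$$

Here each literal $l_{js}$ stands for the coordinate of its variable, with a minus sign if it is negated. A satisfying assignment, with true encoded as $1$, extends to a sign vector in $L$ with all $\gamma_j=1$.

Conversely, let $\|v-\sigma\|^2<\delta^2r$ for some $v\in L$ and some sign vector $\sigma$. After negating both if necessary, the $\gamma$-coordinates of $v$ are nonnegative. Fewer than $9\delta^2r$ coordinates of $v-\sigma$ have modulus at least $\frac13$, and they occur in fewer than $180\delta^2K$ of the equations (6.12).

In each remaining equation, $\sigma$ has $\gamma_j=1$, and its residual is an even integer of modulus less than 2. So the equation holds for $\sigma$, and not all three literals are false. Choosing $\delta$ with $180\delta^2\le\varepsilon_0$ completes the proof. □

**Theorem 6.2** *Fix the degrees $d_1,\dots,d_k$ and a rational $\kappa>\kappa_*$. It is NP-hard to approximate the optimal value of (4.6) within the factor*

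$$1+c\,\frac{(\kappa-\kappa_*)^2}{\kappa},$$

*even if $p$ is a positive-definite sum of squares with $\operatorname{cond}p\le\kappa$.*

*Proof* Let $w$ be a rational number, to be fixed below, with

$$\tfrac12\tan^2\theta^*\le w\le\tan^2\theta^*.$$

Then $w<1$, since $\theta^*<\pi/4$. Take $L$ as in Lemma 6.3. Replacing $L$ by $\{(v,\dots,v):v\in L\}$ preserves both (a) and (b), so we may assume that $n=2r/w$ is an integer. The form (6.9) has rational coefficients, which can be computed in polynomial time.

Suppose that (b) holds, and let $x\in X^k$. We claim that

$$p(x)\ge F(\theta^*)+g,\qquad\text{where }g=c\,(\kappa-\kappa_*)^2/\kappa.\tag{6.13}$$

If $|x_i^\perp|^2>\delta^4w/128$ for some $i$, then (6.10) and (6.11) give

$$p(x)-F(\theta^*)\ge c\kappa\theta^{*2}\ge c(\kappa-\kappa_*),$$

which implies (6.13).

Otherwise, consider any block $i$ and write $u_i=(v,-v,0)$. Put $t_j=\max\{|v_j|-1,0\}$, and define $t\ge0$ by $t^2=\frac1r\sum_jt_j^2$. Since $x_i\ge0$, one of the coordinates $j$ and $r+j$ of $x_i^\perp$ has modulus at least $t_j$. Hence $t^2\le2|x_i^\perp|^2/w$, so $t\le\delta^2/8$. For each $j$,

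$$v_j^2+(1-|v_j|)^2=1+2|v_j|(|v_j|-1)\le1+2t_j+2t_j^2.$$

By (b), the average of $(1-|v_j|)^2$ is at least $\delta^2$. Averaging over $j$ therefore gives

$$\|v\|^2/r\le1-\delta^2+2t+2t^2\le1-\delta^2/2.$$

Since $\tan^2\theta_i=w\|v\|^2/r$, it follows that $\tan\theta_i\le(1-\delta^2/4)\tan\theta^*$. The tangent has slope at most 2 on $[0,\pi/4]$, so $\theta_i\le(1-\delta^2/8)\theta^*$. This bound holds for every block, and hence for $\theta$. Now (6.10) and (6.11) give

$$p(x)-F(\theta^*)\ge c(\kappa-1)\theta^{*4}\ge c\,(\kappa-\kappa_*)^2/\kappa,$$

and (6.13) is proved.

The number $g$ does not depend on $w$. We may thus fix $w$, depending only on $\kappa$ and $D$, so close to $\tan^2\theta^*$ that

$$F(\arctan\sqrt w)\le F(\theta^*)+\min\{1,g/2\}.$$

In case (a), Lemma 6.1 shows that the optimal value is at most this number. The optimal values in cases (b) and (a) are therefore separated by a factor of at least

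$$1+\frac{g}{2(F(\theta^*)+1)}.$$

Since $F(\theta^*)\le C$, the theorem follows from Lemma 6.3. □

*Remark 6.1* For the StBQP we have $q=a_1a_2-\langle u_1,u_2\rangle$, and (6.9) is the variance of $x^\top\Xi y$ for a suitable random matrix $\Xi$ with correlated entries. Both $p-N$ and $\kappa N-p=(\kappa-1)(M-q^2)$ are then sums of squares, the latter by Lagrange's identity. So the hardness persists when the bound $\operatorname{cond}p\le\kappa$ comes with an explicit certificate.

## References

1. Birkhoff, G.: Extensions of Jentzsch's theorem. Trans. Am. Math. Soc. **85**, 219–227 (1957)
2. Blekherman, G.: Nonnegative polynomials and sums of squares. In: Blekherman, G., Parrilo, P.A., Thomas, R.R. (eds.) Semidefinite Optimization and Convex Algebraic Geometry, pp. 159–202. SIAM, Philadelphia (2013)
3. Bomze, I.M., Ling, C., Qi, L., Zhang, X.: Standard bi-quadratic optimization problems and unconstrained polynomial reformulations. J. Glob. Optim. **52**, 663–687 (2012)
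4. Duffin, R.J., Schaeffer, A.C.: Some inequalities concerning functions of exponential type. Bull. Am. Math. Soc. **43**, 554–556 (1937)
5. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**, 634–652 (1998)
6. Gautier, A., Hein, M., Tudisco, F.: The global convergence of the nonlinear power method for mixed-subordinate matrix norms. J. Sci. Comput. **88**, 21 (2021)
7. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
8. Jeronimo, F.G., Wu, P.: The power of unentangled quantum proofs with non-negative amplitudes. In: Proceedings of the 55th ACM Symposium on Theory of Computing (2023)
9. Lasserre, J.B.: Benign cubic and quartic forms on the sphere. arXiv:2610.31403 (2026)
10. Ling, C., He, H., Qi, L.: Error analysis of approximation algorithm for standard bi-quadratic programming. arXiv:1501.02871 (2015)
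11. Ling, C., Nie, J., Qi, L., Ye, Y.: Bi-quadratic optimization over unit spheres and semidefinite programming relaxations. SIAM J. Optim. **20**, 1286–1310 (2009)
12. Verstraete, F., Dehaene, J., De Moor, B.: Normal forms and entanglement measures for multipartite quantum states. Phys. Rev. A **68**, 012103 (2003)
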